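# A short convergence proof for the Levenberg-Marquardt method with approximate projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling, Fischer, Herrich, Iusem, and Ye proved that an inexact Levenberg-Marquardt method with approximate projections converges locally R-linearly to a possibly nonisolated solution of a convexly constrained system of equations. They assume a Lipschitz continuous Jacobian and two local error bounds. We give a short, direct, and self-contained proof of their theorem under the same assumptions. The main estimate comes from multiplying the optimality condition of the subproblem by the error vector. The same estimate shows that, for starting points close enough to the reference solution, the iterates converge even Q-linearly.

**Keywords** Constrained equation · Levenberg-Marquardt method · Approximate projection · Error bound · Fejér monotonicity

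## 1 Introduction

This note concerns the problem of finding $x$ with

$$H(x)=0,\qquad x\in\Omega. \tag{1}$$

Here $H:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J_H$, and $\Omega$ is a closed convex subset of $\mathbb R^n$. We write $Z:=H^{-1}(0)$ for the zero set and $X:=Z\cap\Omega$ for the solution set, and we fix a solution $x^*\in X$. The norm is Euclidean, $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\operatorname{dist}[x,W]$ is the distance from $x$ to a set $W$.

Yamashita and Fukushima [11] discovered that an error bound can replace nonsingularity in the local analysis of the unconstrained Levenberg-Marquardt method. For problem (1), Kanzow, Yamashita, and Fukushima [9] follow each unconstrained step by a projection onto $\Omega$. They obtain quadratic convergence if a multiple of $\|H(x)\|$ bounds $\operatorname{dist}[x,X]$ on a full neighborhood of $x^*$. The local analysis of feasible inexact projections in [6] uses the same hypothesis, which forces $X$ and $Z$ to coincide near $x^*$.

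Behling, Fischer, Herrich, Iusem, and Ye [3] replaced this hypothesis by two weaker error bounds. Their main theorem gives local R-linear convergence, even when the subproblems are solved inexactly and the projections are approximate and possibly infeasible. Later, Behling, Fischer, Haeser, Ramos, and Schönefeld [2] weakened the conditions for the projected method. According to their abstract, they do so by way of a description of $X$ as the intersection of $\Omega$ with a differentiable manifold. Drusvyatskiy and Lewis [4] treat a related unregularized iteration under a linear independence constraint qualification.

Our aim is a simpler proof of [3, Theorem 1] in its full generality. The difficulty is that an infeasible iterate can be much closer to $Z$ than to $X$. The regularization parameter is then tiny compared with the distance to $X$, and one must still show that the Levenberg-Marquardt step increases this distance by at most a factor $1+o(1)$. In [3] this takes the quadratic convergence estimates for the unconstrained method, an asymptotic formula for the step length, and a long geometric argument by contradiction. A second argument by contradiction then yields the linear decrease.

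We obtain the factor $1+o(1)$ from one scalar product with the optimality condition of the subproblem. The linear decrease then follows by adding two inequalities. The proof needs no result on the convergence of the unconstrained method and nothing about the structure of $Z$ or $X$.

The individual techniques have precedents. Comparing the value of the subproblem with its value at a nearest zero is the device of [11]. Testing the optimality condition with the error vector is familiar from Hanke's monotonicity analysis for ill-posed problems [7]. Combining a Fejér inequality with an error bound is classical for convex feasibility problems [1], and was extended to almost firmly nonexpansive maps in [8, 10]. Our treatment of the projection step is a direct version of estimates in [3, Lemma 4]. The contribution here is the observation that the first two techniques together give a Fejér inequality for the inexact step, with an error that is uniformly small over all nearby zeros.

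Section 2 recalls the algorithm, and Sect. 3 contains the complete proof. Section 4 derives the Q-linear rate and discusses the role of the unconstrained error bound.

## 2 The Levenberg-Marquardt algorithm with approximate projections

All definitions in this section are those of [3].

### 2.1 Inexact subproblems

For $s\in\mathbb R^n$, let $x(s)$ be the unique minimizer over $x\in\mathbb R^n$ of the strongly convex quadratic function

$$\varphi(x,s):=\tfrac12\|H(s)+J_H(s)(x-s)\|^2+\tfrac12\alpha(s)\|x-s\|^2-\pi(s)^\top(x-s). \tag{2}$$

The regularization parameter is $\alpha(s):=\|H(s)\|$ for $s\notin Z$ and $\alpha(s):=1$ for $s\in Z$. The vector $\pi(s)$ models the residual left by an inexact linear solver. It is arbitrary subject to

$$\|\pi(s)\|\le\kappa\|H(s)\|^{2+\eta} \tag{3}$$

with fixed $\kappa,\eta>0$. In particular, $x(s)=s$ whenever $s\in Z$.

### 2.2 Approximate projections

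**Definition 1** A map $\tilde P_\Omega:B\to\mathbb R^n$ is an *approximate projector* for $\Omega$ on the set $B\subseteq\mathbb R^n$ if there is $\gamma\in[0,1)$ such that, for all $x\in B$ and $y\in\Omega$,

$$\operatorname{dist}[\tilde P_\Omega(x),\Omega]\le\gamma\operatorname{dist}[x,\Omega], \tag{4}$$

$$(x-\tilde P_\Omega(x))^\top(y-\tilde P_\Omega(x))\le0. \tag{5}$$

One example is the orthogonal projector $P_\Omega$. Under a Slater condition, subgradient projections give further examples on compact sets $B$; see [5] and [3, Proposition 1].

Any three points $x,v,y\in\mathbb R^n$ satisfy the cosine rule

$$\|v-y\|^2+\|v-x\|^2=\|x-y\|^2+2(v-x)^\top(v-y). \tag{6}$$

Hence (5) is equivalent to the Fejér inequality

$$\|\tilde P_\Omega(x)-y\|^2+\|\tilde P_\Omega(x)-x\|^2\le\|x-y\|^2\qquad\text{for all }x\in B,\ y\in\Omega. \tag{7}$$

### 2.3 The algorithm

**Algorithm 1** Given $x^0\in\mathbb R^n$, compute

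$$x^{k+1}:=\tilde P_\Omega(x(x^k)),\qquad k=0,1,2,\dots$$

The sequence is well-defined provided that every $x(x^k)$ lies in $B$. Its members may lie outside $\Omega$.

## 3 Convergence analysis

### 3.1 Assumptions

We fix $\delta\in(0,1]$ and adopt the two assumptions of [3].

**Assumption 1** The Jacobian $J_H$ is Lipschitz continuous on $\mathcal B(x^*,\delta)$.

**Assumption 2** For some $\omega>0$,

$$\omega\operatorname{dist}[x,Z]\le\|H(x)\|\qquad\text{for all }x\in\mathcal B(x^*,\delta), \tag{8}$$

$$\omega\operatorname{dist}[x,X]\le\|H(x)\|\qquad\text{for all }x\in\mathcal B(x^*,\delta)\cap\Omega. \tag{9}$$

Let $L>0$ be both a bound for $\|J_H\|$ and a Lipschitz constant of $J_H$ on $\mathcal B(x^*,\delta)$. Integration along segments gives, for $x,s\in\mathcal B(x^*,\delta)$,

$$\|H(x)-H(s)\|\le L\|x-s\|,\qquad \|H(x)-H(s)-J_H(s)(x-s)\|\le L\|x-s\|^2. \tag{10}$$

### 3.2 Local analysis

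The symbols $O(\cdot)$ and $o(\cdot)$ refer to $s\to x^*$ and are uniform in all other points that occur. The first lemma shows that the Levenberg-Marquardt step satisfies the analogue of (7) for the set $Z$, up to a factor $1+o(1)$.

**Lemma 1** *Under Assumption 1 and the error bound (8),*

$$\|x(s)-s\|=O(\|H(s)\|),\qquad \|H(x(s))\|=O(\|H(s)\|^{3/2}), \tag{11}$$

*and, uniformly in $z\in Z\cap\mathcal B(x^*,\delta)$,*

$$\|x(s)-z\|^2+\|x(s)-s\|^2\le(1+o(1))\|s-z\|^2. \tag{12}$$

*Proof* For $s\in Z$ the claims follow from $x(s)=s$. For $s\notin Z$ near $x^*$, put

$$a:=\|H(s)\|,\qquad u:=x(s),\qquad q:=\pi(s)/a,\qquad \ell(x):=H(s)+J_H(s)(x-s).$$

Then $a\to0$ as $s\to x^*$, and $\|q\|\le\kappa a^{1+\eta}$ by (3). Completing the square in (2) shows that $u$ minimizes

$$\psi(x):=\|\ell(x)\|^2+a\|x-s-q\|^2.$$

By (10), every $z\in Z\cap\mathcal B(x^*,\delta)$ satisfies

$$a\le L\|s-z\|,\qquad\|\ell(z)\|\le L\|s-z\|^2. \tag{13}$$

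Let $y$ be a point of $Z$ nearest to $s$. By (8) we have $\|y-s\|\le a/\omega$, so $y\in\mathcal B(x^*,\delta)$ for $s$ near $x^*$. Thus (13) applies to $y$, and

$$\psi(u)\le\psi(y)\le L^2(a/\omega)^4+a\,(a/\omega+\|q\|)^2=O(a^3).$$

Consequently $\|\ell(u)\|=O(a^{3/2})$ and $\|u-s\|=O(a)$. In particular $u\to x^*$, so (10) gives $\|H(u)\|\le\|\ell(u)\|+L\|u-s\|^2=O(a^{3/2})$. This proves (11).

The condition $\nabla\psi(u)=0$ reads $u-s=q-a^{-1}J_H(s)^\top\ell(u)$. Multiply it by $u-z$ and use $J_H(s)(u-z)=\ell(u)-\ell(z)$ to get

$$
\begin{aligned}
(u-s)^\top(u-z)&=q^\top(u-z)+a^{-1}\ell(u)^\top\big(\ell(z)-\ell(u)\big)\\
&\le\|q\|\,\|u-z\|+a^{-1}\|\ell(u)\|\,\|\ell(z)\|.
\end{aligned}
$$

By (13), we have $\|q\|\le\kappa La^\eta\|s-z\|$ and $\|u-z\|\le O(a)+\|s-z\|=O(\|s-z\|)$. So the first term in the last line is $O(a^\eta)\|s-z\|^2$. The second is $O(a^{1/2})\|s-z\|^2$, again by (13). Now (12) follows from the cosine rule (6). $\square$

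Next we show that a full iteration reduces the distance to $X$ by a fixed factor.

**Lemma 2** *Suppose that Assumptions 1 and 2 hold and that $\tilde P_\Omega$ is an approximate projector on $B\supseteq\mathcal B(x^*,1)$. Define $\theta$ and choose $\tau$ by*

$$\theta:=\frac{(1-\gamma)\,\omega}{\omega+L},\qquad \frac1{\sqrt{1+\theta^2}}<\tau<1.$$

*Then there is $\rho\in(0,\delta]$ such that, for every $s\in\mathcal B(x^*,\rho)$, the point $p:=\tilde P_\Omega(x(s))$ is defined and*

$$\|p-s\|\le3\operatorname{dist}[s,X],\qquad\operatorname{dist}[p,X]\le\tau\operatorname{dist}[s,X]. \tag{14}$$

*Proof* Let $u:=x(s)$, let $z$ be a point of $X$ nearest to $s$, and let $w:=P_\Omega(u)$. As $s\to x^*$, we have $u\to x^*$ by (11), and $z,w\to x^*$ because $x^*\in X\subseteq\Omega$. We may therefore assume that $s,u,z,w\in\mathcal B(x^*,\delta)\subseteq B$. Then $p$ is defined, and we set

$$r:=\|s-z\|=\operatorname{dist}[s,X],\qquad r_+:=\operatorname{dist}[p,X],\qquad t:=\|p-u\|.$$

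Inequalities (7) and (12) give

$$\|p-z\|^2+t^2\le\|u-z\|^2\le(1+o(1))\,r^2. \tag{15}$$

For $s$ near $x^*$ this yields $t\le2r$ and $\|p-z\|\le2r$, and hence $\|p-s\|\le3r$.

By (4), we have $\|u-w\|\le t+\operatorname{dist}[p,\Omega]\le t+\gamma\|u-w\|$. Together with (7), this shows that

$$\|p-w\|\le\|u-w\|\le\frac t{1-\gamma}.$$

Moreover, $\|H(u)\|=o(r)$ by (11), since $\|H(s)\|\le Lr$. Applying (9) at $w$ and then (10), we obtain

$$\omega r_+\le\omega\|p-w\|+\|H(w)\|\le(\omega+L)\|u-w\|+\|H(u)\|\le\frac{\omega+L}{1-\gamma}\,t+o(r).$$

Thus $\theta r_+\le t+o(r)$. Since $t\le 2r$, squaring gives $\theta^2r_+^2\le t^2+o(r^2)$. We add $r_+^2\le\|p-z\|^2$ and use (15) to arrive at

$$(1+\theta^2)\,r_+^2\le(1+o(1))\,r^2.$$

Because $(1+\theta^2)\tau^2>1$, it follows that $r_+\le\tau r$ for all $s$ near $x^*$. $\square$

The main theorem of [3] now follows from a nested ball argument.

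**Theorem 1** *Suppose that Assumptions 1 and 2 hold and that $\tilde P_\Omega$ is an approximate projector on $B\supseteq\mathcal B(x^*,1)$. Then there is $\epsilon>0$ such that, for every $x^0\in\mathcal B(x^*,\epsilon)$, the iterates of Algorithm 1 are well-defined and converge R-linearly to some $\hat x\in X$. More precisely, with $\tau$ from Lemma 2 and $K:=3/(1-\tau)$,*

$$\|x^k-\hat x\|\le K\operatorname{dist}[x^k,X]\le K\tau^k\operatorname{dist}[x^0,X]\qquad\text{for all }k\ge0. \tag{16}$$

*Proof* Take $\rho$ from Lemma 2 and set $\epsilon:=\rho/(1+K)$. Write $r_k:=\operatorname{dist}[x^k,X]$ and $D_k:=\mathcal B(x^k,Kr_k)$. Since $r_0\le\epsilon$, we have $D_0\subseteq\mathcal B(x^*,\rho)$.

Suppose that $x^k$ is defined and $D_k\subseteq\mathcal B(x^*,\rho)$. By Lemma 2, $x^{k+1}$ is defined, $r_{k+1}\le\tau r_k$, and

$$\|x^{k+1}-x^k\|+Kr_{k+1}\le(3+K\tau)\,r_k=Kr_k.$$

Hence $D_{k+1}\subseteq D_k$. By induction, all iterates are defined, the balls $D_k$ are nested, and $r_k\le\tau^kr_0$. The nested compact sets $D_k\cap X$ are nonempty because $K\ge1$. So they have a common point $\hat x$, and this point satisfies (16). $\square$

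## 4 Final remarks

Lemma 1 takes the place of Lemmas 2 and 3 of [3], including the estimates that are imported there from earlier papers. Lemma 2 takes the place of [3, Lemma 4]. The two observations below are not needed for Theorem 1.

### 4.1 Q-linear convergence

So far we have used (12) only for a solution nearest to $s$. Applying it to the limit $\hat x$ strengthens the conclusion.

**Corollary 1** *Under the hypotheses of Theorem 1, put $c:=(1-\tau)^2/(4K^2)$. If $\epsilon>0$ is small enough, then*

$$\|x^{k+1}-\hat x\|\le\sqrt{1-c}\,\|x^k-\hat x\|\qquad\text{for all }k\ge0.$$

*Proof* Decrease $\rho$, and with it $\epsilon=\rho/(1+K)$, until the factor in (12) is at most $1+c$ on $\mathcal B(x^*,\rho)$. This ball contains $\hat x$ and all iterates. By (14) and (16),

$$\|x^{k+1}-x^k\|\ge r_k-r_{k+1}\ge(1-\tau)r_k\ge2\sqrt c\,\|x^k-\hat x\|.$$

With $u:=x(x^k)$, inequalities (7) and (12) now give

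$$
\begin{aligned}
\|x^{k+1}-\hat x\|^2&\le(1+c)\|x^k-\hat x\|^2-\|x^{k+1}-u\|^2-\|u-x^k\|^2\\
&\le(1+c)\|x^k-\hat x\|^2-\tfrac12\|x^{k+1}-x^k\|^2\\
&\le(1-c)\|x^k-\hat x\|^2. \qquad\square
\end{aligned}
$$

### 4.2 The role of the unconstrained error bound

The bound (8) was used only once, at the current point $s$ in Lemma 1. For $s\in\Omega$ it follows from (9), because $X\subseteq Z$. If $\tilde P_\Omega=P_\Omega$ and $x^0\in\Omega$, then all iterates lie in $\Omega$, and the same proofs give Theorem 1 and Corollary 1 without (8). For earlier R-linear convergence results on the projected method under weakened conditions, see [2].

For general approximate projectors, however, (8) cannot be omitted.

*Example 1* Let $n=m=1$, $\Omega:=\{0\}$, and

$$H(x):=x^2\sin(\ln|x|)\quad\text{for }x\ne0,\qquad H(0):=0.$$

The derivative $H'$ is continuous, and $H''(x)=\sin(\ln|x|)+3\cos(\ln|x|)$ is bounded for $x\neq0$. So Assumption 1 holds at $x^*=0$, and (9) is trivial. The map $\tilde P_\Omega(x):=69x/79$ is an approximate projector on $\mathbb R$.

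There are arbitrarily small $s>0$ with $\sin(\ln s)=5/13$ and $\cos(\ln s)=-12/13$. For these, $H(s)=5s^2/13$ and $H'(s)=-2s/13$. With $\pi(s)=0$ we obtain

$$x(s)=s-\frac{H'(s)H(s)}{H'(s)^2+|H(s)|}=\frac{79}{69}\,s,\qquad\tilde P_\Omega(x(s))=s.$$

Thus Algorithm 1 has fixed points outside $X$ in every neighborhood of $x^*$.
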